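# Exact Contextual Distances for Bellman Feedback Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang's contractive feedback semantics bounds the effect of replacing one open decision component by another. The bound requires a context that uses the component once and guards every feedback loop, and its constant depends on the context. This paper determines the largest effect that a context of Bellman maps can produce. Contexts may copy the component, contain maximizing and minimizing choices, and close unguarded loops. First, for every pattern of use, the contextual distance equals a variational quantity over concave functions of one real variable. Second, a single one-step inequality bounds the distance, and its converse holds for every pair of components, up to universal factors in the constant and the value range. Third, for fixed-policy components the distance is given, up to universal constants, by an optimal splitting of the transition error into total-variation, chi-square and relative-error parts. The constants do not depend on the discount factor, the state and action spaces, or the size of the context.

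## 1 Introduction

A modular decision system can be analyzed locally only if a small change in one module has a controlled effect on the whole. Zhang [1] formalizes this by assigning a Bellman transformer to each open component and wiring transformers by composition, tensor and feedback. The main quantitative result [1, Theorem 5.8] states that, if $T$ and $T'$ differ by at most $\varepsilon$ on an invariant ball, then

$$
\|V_{\mathcal C[T]}-V_{\mathcal C[T']}\|_\infty\le \frac{L(\mathcal C)}{1-\kappa(\mathcal C)}\,\varepsilon. \tag{1}
$$

The hole must occur exactly once in $\mathcal C$, and every feedback node must be uniformly contractive. The gain $L(\mathcal C)$ acquires a factor at each such node, and $\kappa(\mathcal C)$ is the modulus of the outer loop.

This leaves open how far apart a context can actually drive two given components. The number $\varepsilon$ does not determine the answer: at discount $\gamma$, pairs with the same $\varepsilon$ can have distances that differ by a factor of order $1/(1-\gamma)$. We answer the question for contexts whose side components are Bellman maps on a common value ball. These include policy-evaluation, optimal-control and zero-sum game backups, as well as the wiring maps.

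- **Exact contextual distance (Theorem 4.2).** The distance is the least height of a concave comparison function that the two components respect, maximized over the continuations supplied to the holes. Neither single use nor guardedness is needed, and no context gain appears.
- **One-step certificates (Theorem 5.2).** For possibly nonlinear components, the distance is bounded on both sides by the cost of an explicit one-step inequality. The cost records how often each input state may be wired.
- **A three-term formula (Theorem 6.1).** For the fixed-policy components of [1], the distance is determined up to universal constants by the rewards and transition kernels.

Section 2 discusses earlier work, and Section 3 defines components and contexts. Sections 4–6 state the three results. Section 7 describes their scope, and Section 8 works out an example. The proofs are in Appendix A.

## 2 Background and Motivation

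Three principles from earlier work guide the development.

**Testing principle.** The distance between two components is the largest difference that a context can observe. Crubillé and Dal Lago [2] characterize such distances for probabilistic λ-calculi, where copying can amplify small differences. Ehrhard [3] bounds the amplification for contexts that damp their argument, and Corollary 4.3 is an analogue of that bound. Watanabe, Eberhart, Asada and Hasuo [4] give a compositional semantics for open MDPs with feedback.

**Perturbation principle.** Three ways of bounding value error by transition error are well known.

1. The simulation lemma multiplies total variation by the horizon [5]. Lobel and Parr [6] give its optimal worst-case form.
2. Variance and Hellinger arguments replace the horizon by its square root [7, 8].
3. Entrywise bounds multiply relative error by the number of states and do not involve the horizon [9, 10].

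The upper bound in Theorem 6.1 combines these mechanisms for open components. Its lower bound shows that their best combination is attained, up to a constant, for every pair of components.

The closest two-sided results known to us concern independent samples. Avital, Kontorovich, Vershynin and Zou [11, Lemma 3.5] describe the total variation between $n$-fold products by a splitting into an $L^1$ term of weight $n$ and an $L^2$ term of weight $\sqrt n$. Two of our three terms have that form. Hellman and Cover [12] show that finite-memory testing with unlimited samples is governed by extreme likelihood ratios, which parallels the third. Neither work treats controlled components.

**Comparison principle.** A least fixed point lies below every pre-fixed point. This standard rule is used for contracts in [1]. We apply it to a concave function of the value of the other circuit. The converse arguments borrow two classical devices: realizing a concave envelope by a mean-preserving splitting [13], and touching a function from below by a paraboloid [14].

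## 3 Preliminaries

State spaces are standard Borel. Rewards are scaled so that all values lie in $[-1,1]$. To return to the units of [1], multiply distances by $V_{\max}$.

Let $\mathbb B(X)$ be the set of measurable functions $X\to[-1,1]$, with the pointwise order and the sup norm. We identify $\mathbb B(X)\times\mathbb B(Z)$ with $\mathbb B(X\sqcup Z)$. A component with input space $X$ and output space $Y$ acts as a map $T:\mathbb B(Y)\to\mathbb B(X)$, and we write $T_xv=(Tv)(x)$.

### 3.1 Bellman maps and components

**Definition 3.1 (Comparison functions and Bellman maps).** A *comparison function* is a continuous, concave, nondecreasing $f:[-1,1]\to[-1,1]$ with $f(t)\ge t$. Its *height* is $\operatorname{ht}(f)=\max_t(f(t)-t)$. A *Bellman map* is a monotone map $G:\mathbb B(Y)\to\mathbb B(X)$ such that

$$
G(f\circ v)\le f\circ Gv \tag{2}
$$

for every $v$ and every comparison function $f$.

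An *affine map* will always mean a map $G_xv=r(x)+\int v\,dQ_x$, where $Q$ is a sub-Markov kernel, $r$ is measurable, and $|r(x)|\le 1-Q_x(Y)$. Discounted policy backups and constants are affine. So are the maps that copy, discard or permute value wires.

**Lemma 3.2 (Basic Bellman maps).** Affine maps are Bellman maps. Pointwise suprema and infima of Bellman maps are Bellman maps whenever they preserve measurability. Every Bellman map is nonexpansive.

**Definition 3.3 (Components).** Let $\gamma\in(0,1]$ and $\lambda=1-\gamma$. A *$\gamma$-component* is a transformer

$$
T_xv=\sup_a\inf_b\Big\{r(x,a,b)+\gamma\int v(y)\,P(dy\mid x,a,b)\Big\}
$$

that preserves measurability, where $P$ is a Markov kernel and $|r|\le\lambda$. It is a *fixed-policy component* if both action sets are singletons. Two components under comparison may have unrelated action sets.

A $\gamma$-component is defined and monotone on all bounded measurable functions, and its restriction to $\mathbb B(Y)$ is a Bellman map. Directly from the definition, for $c\in\mathbb R$ and $\alpha\ge0$,

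$$
T(v+c)=Tv+\gamma c,\qquad |T(\alpha v)-\alpha Tv|\le\lambda|\alpha-1|,\qquad |Tv|\le\lambda+\gamma\|v\|_\infty. \tag{3}
$$

### 3.2 Contexts, shapes and budgets

**Definition 3.4 (Contexts).** A *context* is a well-typed expression

$$
\mathcal C::=[\cdot]_A\ \mid\ G\ \mid\ \mathcal C\circ\mathcal C\ \mid\ \mathcal C\otimes\mathcal C\ \mid\ \mathsf{Tr}^Z(\mathcal C).
$$

Here $G$ is a Bellman map and $\otimes$ acts coordinatewise. The measurable set $A\subseteq X$ consists of the input states wired at that occurrence of the hole, so $[T]_Av=(Tv)|_A$. For $F=(F_{\rm out},F_Z)$, set

$$
\mathsf{Tr}^Z(F)u=F_{\rm out}(u,z_u),
$$

where $z_u$ is the least $z\in\mathbb B(Z)$ with $F_Z(u,z)\le z$. The context is *defined for $T$* if all these least elements exist.

At a guarded node, $z_u$ is the Banach fixed point used in [1], because the iterates from any pre-fixed point decrease to it. Without guardedness, $z_u$ exists by Kleene iteration if $F_Z$ preserves limits of increasing sequences, and by Tarski's theorem if $Z$ is countable. The closed-loop values in (1) are obtained by one further trace.

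The *shape* of a context is the list $\mathbf A=(A_1,\dots,A_n)$ of the sets at its holes. The shape has *budget* $k\in\{1,2,\dots,\infty\}$ if each $x$ belongs to at most $k$ of these sets. Single use in the sense of [1] is the shape $(X)$, which has budget $1$.

**Definition 3.5 (Contextual distance).** Set

$$
D_{\mathbf A}(T,T')=\sup_{\mathcal C,u,s}\big(\mathcal C[T]u(s)-\mathcal C[T']u(s)\big)_+ ,
$$

where $\mathcal C$ ranges over contexts of shape $\mathbf A$ defined for both $T$ and $T'$, $u$ over continuations, and $s$ over states. Let $D_k$ be the supremum of $D_{\mathbf A}$ over shapes of budget $k$. A bar denotes symmetrization, as in

$$
\bar D_k=\max\{D_k(T,T'),\,D_k(T',T)\}.
$$

Thus $\bar D_k$ is the best bound on the left side of (1) that is valid for all contexts of budget $k$.

## 4 Contextual Distance as Concave Comparison

This section removes the quantifier over contexts from Definition 3.5. Let $T,T':\mathbb B(Y)\to\mathbb B(X)$ be Bellman maps. A comparison function $f$ *passes* a set $\Pi\subseteq X\times\mathbb B(Y)$ if

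$$
T_x(f\circ v)\le f(T'_xv)\qquad\text{for all }(x,v)\in\Pi .
$$

Let $\Phi(\Pi)$ be the infimum of $\operatorname{ht}(f)$ over all such $f$. The constant function $1$ always passes, so $\Phi(\Pi)\le2$. A *probe of shape* $\mathbf A$ is a set $\bigcup_i A_i\times\{v_i\}$ with $v_i\in\mathbb B(Y)$.

**Lemma 4.1 (Congruence without gain).** Let $\mathcal C$ have shape $\mathbf A$ and be defined for $T$ and $T'$. For every continuation $u$ there is a probe $\Pi$ of shape $\mathbf A$ such that every $f$ passing $\Pi$ satisfies

$$
\mathcal C[T](f\circ u)\le f\circ\mathcal C[T']u .
$$

The same $f$ appears in the hypothesis and the conclusion, whatever the size or feedback depth of the context. The next theorem shows that this proof rule loses nothing.

**Theorem 4.2 (Exact contextual distance).** For all Bellman maps $T,T'$ and every shape $\mathbf A$,

$$
D_{\mathbf A}(T,T')=\sup_{v_1,\dots,v_n}\Phi\Big(\bigcup_i A_i\times\{v_i\}\Big),
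\qquad
D_\infty(T,T')=\Phi\big(X\times\mathbb B(Y)\big).
$$

Both distances are unchanged if one allows only *elementary* contexts: those with affine side maps and a single feedback node, guarded for every Bellman map placed in the hole.

In particular, the single-use distance is exactly $\sup_v\Phi(X\times\{v\})$. Control, nested feedback and unguarded feedback give a context no additional power to separate components.

**Corollary 4.3 (A uniform version of (1)).** Let $T,T'$ be $\gamma$-components with $\gamma<1$, and suppose $\|Tv-T'v\|_\infty\le\varepsilon$ on $\mathbb B(Y)$. Then

$$
\|\mathcal C[T]u-\mathcal C[T']u\|_\infty\le\frac{\varepsilon}{1-\gamma}
$$

for every context defined for both. This remains true if the side maps are only monotone and nonexpansive.

## 5 One-Step Certificates

Theorem 4.2 still optimizes over a function. For $\gamma$-components, this function can be replaced by one number together with a weight for each input state. Sums over $X$ are suprema of finite partial sums, and $\infty\cdot0=0$.

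**Definition 5.1 (Certificates).** A *$\sigma$-certificate* for $(T,T')$ consists of $\delta\ge0$ and $w:X\to[0,\infty)$ such that

$$
T_x\big(z-\delta z^2-w_x|z|\big)\le T'_xz+(1-\gamma)\delta \tag{4}
$$

for all $x\in X$ and all measurable $z$ with $\|z\|_\infty\le\sigma$. Its *cost* at budget $k$ is $\delta+k\sum_xw_x$. Let $\rho_k^{(\sigma)}(T,T')\in[0,\infty]$ be the infimum of these costs.

The parameter $\delta$ is paid once, however many states and copies there are. The weight $w_x$ is paid each time the state $x$ is wired.

**Theorem 5.2 (Two-sided one-step bound).** For all $\gamma\in(0,1]$, all $\gamma$-components $T,T'$ and all $k\in\{1,2,\dots,\infty\}$,

$$
\frac1{206}\min\big\{1,\rho_k^{(1/4)}(T,T')\big\}\ \le\ D_k(T,T')\ \le\ 12\,\rho_k^{(2)}(T,T').
$$

The two sides use different radii. In general, this costs a constant factor in the value range. When rewards do not depend on actions, it only changes the constant.

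**Corollary 5.3 (Matching radii).**

(a) Let $T^\flat v=T(8v)/8$, which is $T$ viewed on a value ball eight times as large. Then

$$
\min\{1,\rho_k^{(2)}(T,T')\}\le1648\,D_k(T^\flat,T'^\flat).
$$

(b) If the rewards of $T$ and $T'$ depend only on $x$, then

$$
\tfrac1{3090}\min\{1,\bar\rho_k^{(2)}\}\le\bar D_k\le12\,\bar\rho_k^{(2)} .
$$

A context of budget $1$ may give different input states different continuations. A single occurrence of the hole can do the same if the output reveals the input. Say that $T,T'$ *record their input* if there is a measurable $\iota:Y\to X$ such that all their kernels at $x$ are carried by $\iota^{-1}(x)$. This holds if $X$ is a singleton, or if the components output the whole transition $(x,y)$.

**Proposition 5.4 (Budgets and occurrences).** If $T,T'$ record their input and $k<\infty$, then $D_k=D_{(X,\dots,X)}$, where the shape has $k$ entries. In particular, $D_1$ is then the single-use distance.

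## 6 Fixed-Policy Components and the Three-Term Formula

For the components considered in [1], the certificate problem can be solved up to constants. Let

$$
T_xv=r(x)+\gamma\int v\,dP_x,\qquad T'_xv=r'(x)+\gamma\int v\,dP'_x,
$$

and let $H=\gamma/(1-\gamma)$. A *splitting* writes, for each $x$,

$$
P_x-P'_x=\mu_x+(\xi_x+\zeta_x)P_x ,
$$

with a finite signed measure $\mu_x$ and functions $\xi_x\in L^2(P_x)$ and $\zeta_x\in L^\infty(P_x)$. No measurability in $x$ is required. Write $\|\mu\|_1$ for the total mass of $|\mu|$, and define

$$
\mathcal K_k=\frac{\|r-r'\|_\infty}{1-\gamma}+\inf_{\text{splittings}}\Big\{H\sup_x\|\mu_x\|_1+\sqrt H\sup_x\|\xi_x\|_{L^2(P_x)}+k\sum_x\|\zeta_x\|_{L^\infty(P_x)}\Big\}.
$$

For $\gamma=1$ the rewards vanish, the reward term is read as $0$, and $H=\infty$.

**Theorem 6.1 (Three-term formula).** For every pair of fixed-policy $\gamma$-components and every budget $k$,

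$$
\frac1{4326}\min\{1,\mathcal K_k\}\ \le\ \bar D_k(T,T')\ \le\ 24\,\mathcal K_k .
$$

Since $\bar D_k\le2$, this determines the distance up to a universal factor. The splitting $\xi=\zeta=0$ gives the order of Corollary 4.3. The second term can reduce the horizon to its square root even when the hole is copied without limit. The third can remove the horizon altogether, and it counts only the input states of the component.

The theorem also applies to the abstraction adapters of [1, Section 6]. They are fixed-policy components with kernels $\phi_\#P^\pi(\cdot\mid s)$ and $\widehat P^{\widehat\pi}(\cdot\mid\phi(s))$.

## 7 Scope and Limitations

Our side maps are Bellman maps on a common ball, whereas [1] allows arbitrary Lipschitz side maps. Some restriction is necessary for a nontrivial bound that is uniform over contexts: post-composition with a steep ramp places any two distinct components at distance $2$.

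The optimality statements concern the worst context for a given pair. For a particular context that heavily discounts the hole, (1) can be smaller. The two results can be combined. If $\mathcal C$ has budget $k$, then $\mathcal C[T]$ and $\mathcal C[T']$ differ by at most $\bar D_k$, and this number can serve as $\varepsilon$ in (1) for an outer admitted context.

Sections 5 and 6 assume a common discount factor, which Theorem 4.2 does not. Their upper bounds hold for all single-use contexts. Their lower bounds transfer to single use under Proposition 5.4, but not in general, because input states with identical rewards and kernels then act as one state. In that case, Theorem 4.2 is our only two-sided result. The numerical constants have not been optimized.

## 8 A Minimal Example

Take one input state, two output states, zero rewards and $\gamma<1$. For $0<p,\eta\le\frac12$, let

$$
P=(1-p,\ p),\qquad P'=(1-p-\eta,\ p+\eta).
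$$

The operator discrepancy is $\varepsilon=2\gamma\eta$ for every $p$.

**Proposition 8.1 (Three regimes).** The distance under contexts with $k$ occurrences of the hole is, up to universal factors,

$$
\min\Big\{1,\ \eta H,\ \eta\sqrt{H/p},\ \eta k/p\Big\}.
$$

Suppose that $H\ge1$ and $\eta H\le1$. Letting $p\to0$ shows that any uniform bound in terms of $\varepsilon$ and $\gamma$ must be at least of order $\eta H$. At $p=\frac12$, the true distance has order $\eta\sqrt H$ under unlimited copying and order $\eta$ under single use. Between these extremes it grows linearly in the number of copies, until about $\sqrt H$ copies are used.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.2

Let $G$ be affine and fix $x$. Write $r(x)=pc$ with $p=1-Q_x(Y)$ and $|c|\le1$. Since $c\le f(c)$, Jensen's inequality gives

$$
G_x(f\circ v)\le pf(c)+\int f\circ v\,dQ_x\le f(G_xv).
$$

A continuous nondecreasing $f$ commutes with nonempty suprema and infima, so these operations preserve (2) at each $x$. They also preserve monotonicity.

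Finally, let $G$ be a Bellman map, let $\|u-v\|_\infty\le c$, and take $f(t)=\min\{1,t+c\}$. Then $u\le f\circ v$, so $Gu\le f\circ Gv\le Gv+c$. Exchanging $u$ and $v$ proves nonexpansiveness. ∎

### A.2 Proof of Lemma 4.1

Every defined circuit is monotone, by structural induction. At a trace node, $u\le u'$ makes $z_{u'}$ a pre-fixed point for $u$, so $z_u\le z_{u'}$. The other cases are immediate.

We construct the probe by a second induction.

For $[\cdot]_A$, take $A\times\{u\}$. For a side map, take the empty probe and use (2). For a tensor, take the union of the probes of the two factors.

For $\mathcal C_1\circ\mathcal C_2$, take the union of the probe of $\mathcal C_2$ at $u$ and the probe of $\mathcal C_1$ at $u'=\mathcal C_2[T']u$. Then

$$
\mathcal C_1[T]\,\mathcal C_2[T](f\circ u)\le\mathcal C_1[T](f\circ u')\le f\circ\mathcal C_1[T']u'.
$$

For $\mathsf{Tr}^Z(\mathcal D)$, put $F=\mathcal D[T]$ and $F'=\mathcal D[T']$. Let $z'$ be the feedback value of $F'$ at $u$, and take the probe of $\mathcal D$ at $(u,z')$. By induction,

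$$
F_Z(f\circ u,f\circ z')\le f\circ F'_Z(u,z')\le f\circ z'.
$$

Hence the feedback value $z$ of $F$ at $f\circ u$ satisfies $z\le f\circ z'$. It follows that

$$
F_{\rm out}(f\circ u,z)\le F_{\rm out}(f\circ u,f\circ z')\le f\circ F'_{\rm out}(u,z').\qquad∎
$$

### A.3 Proof of Theorem 4.2

Since $u\le f\circ u$, Lemma 4.1 and monotonicity give $\mathcal C[T]u-\mathcal C[T']u\le\Phi(\Pi)$ for a probe $\Pi$ of the shape of $\mathcal C$. This proves "$\le$" in both identities.

For the converse, let $E$ be the supremum in Definition 3.5 over elementary contexts of shape $\mathbf A$. Fix a probe $\Pi=\bigcup_iA_i\times\{v_i\}$. We show that $\Phi(\Pi)\le E$.

**Step 1: every finite subset of $\Pi$ is passed by a function of height at most $E$.** Write the subset as $\{(x_j,v_{i(j)}):j\in J\}$ with $x_j\in A_{i(j)}$, and put $m_j=T'_{x_j}v_{i(j)}$. Let $\bar J=J\sqcup\{-,+\}$. Extend $m$, and every $u\in[-1,1]^J$, by $m_\pm=u_\pm=\pm1$. Define

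$$
f_u(t)=\max\Big\{\sum_{j\in\bar J}\pi_ju_j:\ \pi\text{ a probability vector on }\bar J,\ \sum_{j\in\bar J}\pi_jm_j=t\Big\}.
$$

The graph of $f_u$ is the upper boundary of the convex hull of the points $(m_j,u_j)$. Thus $f_u$ is continuous, concave and piecewise linear, with $t\le f_u(t)\le1$. It attains its maximum at $1$, so it is nondecreasing and hence a comparison function. From the definition,

$$
f_u(m_j)\ge u_j,\qquad \operatorname{ht}(f_u)\le\max_{j\in\bar J}(u_j-m_j),\qquad \|f_u-f_{u'}\|_\infty\le\|u-u'\|_\infty. \tag{5}
$$

Fix $\theta\in(0,1)$. By (5) and Lemma 3.2, the map

$$
u\longmapsto\Big(T_{x_j}\big(\theta f_u\circ v_{i(j)}+(1-\theta)v_{i(j)}\big)\Big)_{j\in J}
$$

is a $\theta$-contraction of $[-1,1]^J$. Let $u^\theta$ be its fixed point. Choose a Borel maximizer $\pi(t)$ for $f_{u^\theta}(t)$ by interpolating between adjacent vertices of the graph. Define affine maps $G_i:\mathbb B(J)\to\mathbb B(Y)$ by

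$$
(G_iu)(y)=\theta\sum_{j\in\bar J}\pi_j(v_i(y))\,u_j+(1-\theta)v_i(y).
$$

The terms with $j=\pm$ and the last term form the reward. The kernel has mass at most $\theta$.

Consider the context that sends $G_iu$ into $[\cdot]_{A_i}$, reads state $x_j$ of occurrence $i(j)$ for each $j$, and both outputs the resulting vector and feeds it back as $u$. With a Bellman map $S$ in the hole, its loop equation is

$$
u_j=S_{x_j}(G_{i(j)}u),\qquad j\in J.
$$

The loop is a $\theta$-contraction, so the context is elementary of shape $\mathbf A$. For $S=T$ the solution is $u^\theta$. For $S=T'$ the solution is $m$, because $G_im=v_i$. Therefore $u^\theta_j-m_j\le E$ for all $j$.

Let $u$ be a limit point of $u^\theta$ as $\theta\uparrow1$. By continuity and (5),

$$
T_{x_j}(f_u\circ v_{i(j)})=u_j\le f_u(m_j),\qquad \operatorname{ht}(f_u)\le E .
$$

**Step 2: compactness.** Fix $\eta\in(0,1)$. The map $a(t)=\eta+(1-\eta)t$ is a comparison function of height $2\eta$.

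Let $\Pi_0\subseteq\Pi$ be finite. Step 1, applied to the continuations $a\circ v_i$, gives $f$ of height at most $E$ that passes $\{(x,a\circ v):(x,v)\in\Pi_0\}$. By (2) for $T'$,

$$
T_x(f\circ a\circ v)\le f\big(T'_x(a\circ v)\big)\le(f\circ a)(T'_xv)\qquad\text{for }(x,v)\in\Pi_0 .
$$

So $f\circ a$ passes $\Pi_0$ and has height at most $E+2\eta$. Concavity bounds the slopes of $f$ on $[-1+2\eta,1]$ by $1/\eta$, so $f\circ a$ is $(1/\eta)$-Lipschitz.

By the Arzelà–Ascoli theorem, the $(1/\eta)$-Lipschitz comparison functions of height at most $E+2\eta$ form a compact set. Since $T$ is nonexpansive, passing one element of $\Pi$ is a closed condition. We have shown that these closed sets have the finite intersection property. Hence $\Phi(\Pi)\le E+2\eta$, and we let $\eta\downarrow0$.

Every finite subset of $X\times\mathbb B(Y)$ lies in a probe of some shape. The same two steps, with $E$ taken over elementary contexts of all shapes, therefore prove the second identity. ∎

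### A.4 Proof of Corollary 4.3

Let $c=\varepsilon/(1-\gamma)$ and $f(t)=\min\{1,t+c\}$. By (3),

$$
T(f\circ v)\le\min\{1,Tv+\gamma c\}\le\min\{1,T'v+\varepsilon+\gamma c\}=f\circ T'v .
$$

Apply Lemma 4.1, and then exchange $T$ and $T'$. The proof of that lemma uses (2) only for the given $f$. For this $f$, every monotone nonexpansive map satisfies (2). ∎

### A.5 Proof of Theorem 5.2

**Upper bound.** Let $(\delta,w)$ be a $2$-certificate of finite cost, and let $\Pi=\bigcup_iA_i\times\{v_i\}$ be a probe whose shape has budget $k$. Put

$$
W=\sum_i\sum_{x\in A_i}w_x\le k\sum_xw_x,\qquad \rho=\delta+W .
$$

By Theorem 4.2, it suffices to prove $\Phi(\Pi)\le12\rho$. Since $\Phi\le2$, we may assume $\rho<1/6$. On $[-1,1]$, define

$$
g(t)=\delta t^2+\sum_i\sum_{x\in A_i}w_x\,|t-T'_xv_i|,\qquad F(t)=t+12\rho-2g(t),\qquad f=\min\{1,F\}.
$$

The function $g$ is convex and $(2\delta+W)$-Lipschitz, with $0\le g\le\delta+2W$. Hence $f$ is a comparison function of height at most $12\rho$, and

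$$
F(t)\ge t+10\delta+8W. \tag{6}
$$

Fix $(x,v)\in\Pi$. Put $m=T'_xv$, $z=v-m$ and $\psi=\delta z^2+w_x|z|$. Then $\|z\|_\infty\le2$ and $T'_xz=\lambda m$.

One summand of $g$ is $w_x|t-m|$. Keep this summand, expand the square at $m$, and bound the other summands below by supporting lines at $m$. This gives

$$
g\circ v\ge g(m)+\beta z+\psi\qquad\text{with }|\beta|\le2\delta+W .
$$

The number $\alpha=1-2\beta$ lies in $[0,2]$, so

$$
f\circ v\le F(m)+\alpha z-2\psi\le F(m)+\alpha(z-\psi).
$$

Using (3), (4) and (6), in that order,

$$
\begin{aligned}
T_x(f\circ v)&\le\gamma F(m)+\alpha T_x(z-\psi)+\lambda|\alpha-1|\\
&\le\gamma F(m)+\lambda\big(\alpha m+\alpha\delta+|\alpha-1|\big)\\
&\le\gamma F(m)+\lambda\big(m+10\delta+4W\big)\le F(m).
\end{aligned}
$$

Also $T_x(f\circ v)\le1$. Thus $f$ passes $\Pi$.

**Lower bound.** Write $D=D_k(T,T')$. If $\lambda\ge1/6$, the context $[\cdot]_X$ gives $T_xz\le T'_xz+D\le T'_xz+6\lambda D$ on $\mathbb B(Y)$. So $(6D,0)$ is a $\frac14$-certificate, and the claim follows.

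Now let $\lambda<1/6$. We may assume $D<1/206$. Fix $d$ with $D<d<1/206$, and set $\delta=142d$. For each $x$, let $w_x\in[0,\infty]$ be the infimum of the weights for which (4) holds at $x$ with $\sigma=\frac14$. A finite infimum is attained, by continuity of $T_x$. We prove that

$$
k\sum_xw_x\le64d. \tag{7}
$$

This gives $\rho_k^{(1/4)}\le206d$, and letting $d\downarrow D$ completes the proof.

**Step 1: placing violations at separate levels.** Suppose that (7) fails. Then there is a finite list $x_1,\dots,x_N$, containing each state at most $k$ times, with $w_{x_j}>0$ and $\sum_jw_{x_j}>64d$. Choose $\ell_j>0$ such that $\sum_j\ell_j=\frac14$ and $256d\ell_j<w_{x_j}$. By the definition of $w_{x_j}$, there is $z_j$ with $\|z_j\|_\infty\le\frac14$ and

$$
T_{x_j}\big(z_j-142d\,z_j^2-256d\,\ell_j|z_j|\big)>T'_{x_j}z_j+142\lambda d. \tag{8}
$$

Divide $[-\frac14,\frac14]$ into consecutive intervals $[m_j-\ell_j,m_j+\ell_j]$. Put

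$$
c_j=\frac{m_j-T'_{x_j}z_j}{\gamma},\qquad v_j=z_j+c_j .
$$

By (3), $T'_{x_j}v_j=m_j$ and $|c_j|\le(\frac14+\lambda)/\gamma+\frac14\le\frac34$. Thus $v_j\in\mathbb B(Y)$.

The shape $(\{x_1\},\dots,\{x_N\})$ has budget $k$. Theorem 4.2 therefore gives a comparison function $f$ of height at most $d$ with

$$
T_{x_j}(f\circ v_j)\le f(m_j)\qquad\text{for all }j. \tag{9}
$$

**Step 2: finding a level at which $f$ bends little.** Let $h(t)=f(t)-t$, so that $h$ is concave and $0\le h\le d$. Put $K=16d$, and let $t_0$ minimize $h(t)+Kt^2$ on $[-1,1]$. Comparison with $t=0$ gives $Kt_0^2\le d$, so $|t_0|\le\frac14$. Set

$$
\beta=-2Kt_0,\qquad q(t)=h(t_0)+\beta(t-t_0)-h(t).
$$

Then $|\beta|\le8d$, the function $q$ is convex, and $q(t_0)=0$. Minimality of $t_0$ gives $q(t)\le K(t-t_0)^2$. These facts force both one-sided derivatives of $q$ at $t_0$ to vanish, so $q\ge0$.

Choose $j$ with $|t_0-m_j|\le\ell_j$, and drop the index $j$ from now on. Let $m+s\in[-1,1]$. If $|s|\ge\ell$, then

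$$
q(m+s)-q(m)\le K(|s|+\ell)^2\le K(s^2+3\ell|s|).
$$

If $|s|\le\ell$, convexity and the bound $q(m\pm\ell)\le4K\ell^2$ give $q(m+s)-q(m)\le4K\ell|s|$. In both cases,

$$
f(m+s)\ge f(m)+(1+\beta)s-Ks^2-4K\ell|s|. \tag{10}
$$

**Step 3: the contradiction.** Put $\nu=m-c$, so that $|\nu|\le1$. Let $s$ now denote the function $v-m=z-\nu$. Pointwise,

$$
s^2\le z^2-2\nu s,\qquad |s|\le2|z|-\operatorname{sgn}(\nu)\,s .
$$

The first inequality follows from $z=s+\nu$. For $\nu>0$, the second is $(z-\nu)_+\le|z|$. The case $\nu<0$ is symmetric, and the case $\nu=0$ is trivial. Substituting in (10) gives

$$
f\circ v\ge f(m)+\alpha s-Kz^2-8K\ell|z|,\qquad \alpha=1+\beta+2K\nu+4K\ell\operatorname{sgn}(\nu).
$$

Here $|\alpha-1|\le8d+32d+16d=56d\le\frac12$. With $\psi=32d\,z^2+256d\,\ell|z|$, we therefore have

$$
f\circ v\ge f(m)+\alpha(s-\psi).
$$

By (9) and (3),

$$
f(m)\ge\gamma f(m)+\alpha T_x(s-\psi)-\lambda|\alpha-1| .
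$$

Since $T'_xs=\lambda m$ and $|m|\le\frac14$,

$$
\alpha\big(T_x(s-\psi)-T'_xs\big)\le\lambda\big(f(m)-\alpha m+|\alpha-1|\big)\le\lambda\big(d+\tfrac54\cdot56d\big)=71\lambda d .
$$

Replacing $s$ by $z=s+\nu$ does not change the difference on the left. As $\alpha\ge\frac12$, we obtain

$$
T_x(z-\psi)\le T'_xz+142\lambda d .
$$

By monotonicity of $T_x$, this contradicts (8). Hence (7) holds. ∎

### A.6 Proof of Corollary 5.3

(a) Let $(\delta,w)$ be a $\frac14$-certificate for $(T^\flat,T'^\flat)$. For $\|z\|_\infty\le2$, apply it to $z/8$ and multiply by $8$:

$$
T_x\big(z-\tfrac\delta8z^2-w_x|z|\big)\le T'_xz+8\lambda\delta .
$$

By monotonicity, $(8\delta,w)$ is a $2$-certificate for $(T,T')$. Apply Theorem 5.2 and use $8\cdot206=1648$.

(b) Suppose that $\rho>\bar\rho_k^{(1/4)}$. Taking $z=0$ in a certificate for $(T',T)$ gives $r'-r\le\lambda\rho$. Let $(\delta,w)$ be a $\frac14$-certificate for $(T,T')$ of cost less than $\rho$. The rewards do not depend on actions, so $T(8u)=8Tu-7r$, and likewise for $T'$. For $\|z\|_\infty\le2$, applying (4) to $z/8$ gives

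$$
T_x\big(z-\tfrac\delta8z^2-w_x|z|\big)\le T'_xz+7\big(r'(x)-r(x)\big)+8\lambda\delta .
$$

Thus $(8\delta+7\rho,w)$ is a $2$-certificate of cost at most $15\rho$. By symmetry, $\bar\rho_k^{(2)}\le15\bar\rho_k^{(1/4)}$. Apply Theorem 5.2 and use $15\cdot206=3090$. ∎

### A.7 Proof of Proposition 5.4

The shape $(X,\dots,X)$ has budget $k$, which gives one inequality.

For the other, take a probe $\bigcup_iA_i\times\{v_i\}$ whose shape has budget $k$. For $l\le k$, set $\tilde v_l(y)=v_i(y)$, where $i$ is the $l$-th index with $\iota(y)\in A_i$. Set $\tilde v_l(y)=0$ if there is no such index. These functions are measurable.

If $x\in A_i$, then $v_i$ agrees with some $\tilde v_l$ on $\iota^{-1}(x)$. Both $T_x$ and $T'_x$ depend only on values on that set. So every function that passes $X\times\{\tilde v_1,\dots,\tilde v_k\}$ passes the original probe, and Theorem 4.2 applies. ∎

### A.8 Proof of Theorem 6.1

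**Upper bound.** Let $R$ be the reward term of $\mathcal K_k$. Fix a splitting whose three terms $N_1,N_2,N_3$ are finite, and put

$$
\delta=R+2N_1+\tfrac12N_2,\qquad w_x=\|\zeta_x\|_{L^\infty(P_x)} .
$$

For $\|z\|_\infty\le2$, the difference $T_x(z-\delta z^2-w_x|z|)-T'_xz$ equals

$$
\big(r(x)-r'(x)\big)+\gamma\int z\,d\mu_x+\gamma\int(\xi_xz-\delta z^2)\,dP_x+\gamma\int(\zeta_xz-w_x|z|)\,dP_x .
$$

The first two terms are at most $\lambda R$ and $2\lambda N_1$, and the last is nonpositive. If $N_2=0$, the third term is nonpositive. Otherwise, completing the square bounds it by $\lambda N_2^2/(4\delta)\le\lambda N_2/2$.

So $(\delta,w)$ is a $2$-certificate of cost at most $2(R+N_1+N_2+N_3)$. Theorem 5.2 gives $D_k(T,T')\le24\mathcal K_k$.

For the other direction, define $\check Gv=-G(-v)$. On an affine map, this operation negates the reward and keeps the kernel. It commutes with composition, tensor and guarded trace. Elementary contexts suffice by Theorem 4.2, so $D_k(T',T)=D_k(\check T,\check T')$. The pair $(\check T,\check T')$ has the same $\mathcal K_k$ as $(T,T')$, so the same bound holds.

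**Lower bound.** Suppose that $\rho>\bar\rho_k^{(1/4)}$. Taking $z=0$ in certificates for both directions gives $|r-r'|\le\lambda\rho$.

Take a $\frac14$-certificate $(\delta,w)$ for $(T,T')$ of cost less than $\rho$. Increasing $\delta$ to $\rho$ preserves (4). Hence, for $\|z\|_\infty\le\frac14$,

$$
\int z\,d(P_x-P'_x)-\int\big(\rho z^2+w_x|z|\big)\,dP_x\le\frac{2\rho}{H}. \tag{11}
$$

Fix $x$. By Lebesgue decomposition, $P_x-P'_x=qP_x-\tau$, where $\tau$ is a nonnegative measure carried by a $P_x$-null set $Y_0$. Let $\zeta_x$ be $q$ truncated to $[-w_x,w_x]$, and put

$$
e=q-\zeta_x,\qquad \xi_x=e\,\mathbf 1_{\{|e|\le\rho/2\}},\qquad \mu_x=(e-\xi_x)P_x-\tau .
$$

This defines a splitting.

Set $z=-\frac14$ on $Y_0$. Elsewhere, let $z$ be $e/(2\rho)$ truncated to $[-\frac14,\frac14]$. Off $Y_0$ we have $zq-w_x|z|=ze$. Moreover,

$$
ze-\rho z^2=\frac{e^2}{4\rho}\quad\text{if }|e|\le\frac\rho2,
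\qquad
ze-\rho z^2=\frac{|e|}4-\frac\rho{16}\ge\frac{|e|}8\quad\text{if }|e|>\frac\rho2 .
$$

The singular part contributes $\|\tau\|_1/4$ to the left side of (11). Therefore

$$
\frac{\|\xi_x\|_{L^2(P_x)}^2}{4\rho}+\frac{\|\mu_x\|_1}{8}\le\frac{2\rho}{H}.
$$

It follows that $H\|\mu_x\|_1\le16\rho$ and $\sqrt H\,\|\xi_x\|_{L^2(P_x)}\le3\rho$ for every $x$. When $H=\infty$, both norms vanish. Also $R\le\rho$ and $k\sum_x\|\zeta_x\|_{L^\infty(P_x)}\le\rho$.

Thus $\mathcal K_k\le21\bar\rho_k^{(1/4)}$. Apply Theorem 5.2 and use $21\cdot206=4326$. ∎

### A.9 Proof of Proposition 8.1

Put $M=\min\{H,\sqrt{H/p},k/p\}$. Evaluating any splitting at the second output state gives

$$
\eta\le\|\mu\|_1+\sqrt p\,\|\xi\|_{L^2(P)}+p\,\|\zeta\|_{L^\infty(P)} .
$$

Multiplying by $M$ shows that $\mathcal K_k\ge\eta M$.

The density $q=d(P-P')/dP$ satisfies

$$
\|q\|_{L^1(P)}=2\eta,\qquad \|q\|_{L^2(P)}\le\eta\sqrt{2/p},\qquad \|q\|_{L^\infty(P)}=\eta/p .
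$$

Assigning the whole difference to the cheapest of the three terms gives $\mathcal K_k\le2\eta M$. The claim follows from Theorem 6.1, Proposition 5.4 and the bound $\bar D_k\le2$. ∎
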